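# WORST-CASE CONVERGENCE RATES OF MONTE CARLO APPROXIMATIONS TO DEGENERATE BAYESIAN ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian action in $\mathbf R^p$ is often computed by minimizing an importance sampling average of $m$ terms. We determine how slowly the excess posterior expected loss can converge almost surely when the Hessian at the optimum may be singular. We assume that the approximations stay bounded, that the gradient of the weighted loss has locally bounded variance, and that its Hessian is locally dominated.

For every $C^3$ posterior expected loss which is constant and non-minimal outside a ball, the worst-case exponent is given by packing numbers of its level sets. If it has finitely many minimizers and is analytic near them, the exponent is $1/\max\{2-2/\kappa,\,1+p/2-\lambda\}$, where $\kappa$ is the Łojasiewicz exponent and $\lambda$ is the real log canonical threshold. For a nondegenerate manifold of minimizers of dimension $d\ge1$, the sharp rate is $o(m^{-2/(d+2)})$. Over all problems, it is $o(m^{-1/2})$, $o(m^{-1/2}(\log m)^{1/2})$ or $o(m^{-2/(p+2)})$ according as $p=1$, $p=2$ or $p\ge3$. The lower bounds hold along subsequences, for bounded losses with bounded first and second derivatives.

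Keywords: almost sure convergence; importance sampling; lower bound; sample average approximation; singular Hessian.

## 1. Introduction

Importance sampling is a standard way of evaluating posterior expectations (Kloek and van Dijk, 1978). In a decision problem the estimate is also minimized, so its accuracy at each fixed action need not carry over to the action finally selected.

Let $P_x$ be the posterior distribution of $\theta$ and let $L(\theta,a)\ge0$ be the loss of an action $a\in\mathbf R^p$. Write
$$r(a)=\int L(\theta,a)\,dP_x(\theta),\qquad r^*=\min r,\qquad \phi=r-r^*.$$
We call $\phi$ the excess loss. The Bayesian actions form the set $\mathcal A^*=\{\phi=0\}$. Let $\theta_1,\theta_2,\ldots$ be i.i.d. from a distribution $H$ for which $w=dP_x/dH$ exists. The Monte Carlo approximation $a_m$ is a minimizer of
$$\rho_m(a)=\frac1m\sum_{i=1}^m f(\theta_i,a),\qquad f(\theta,a)=L(\theta,a)w(\theta).\tag{1.1}$$
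We refer to $(L,P_x,H)$ as a problem.

Shao (1988, Theorem 3) considered non-convex losses without assuming a unique Bayesian action, and proved that almost surely
$$\phi(a_m)=o(m^{-1/2}(\log\log m)^{1/2}).\tag{1.2}$$
His moment assumptions are that $\nabla^2f$ is locally dominated and that $\nabla f$ has finite variance at each Bayesian action. He also requires that almost surely
$$\sum_{i=1}^m\nabla f(\theta_i,a^*)=O((m\log\log m)^{1/2})\quad\text{for all }a^*\in\partial\mathcal A^*,\tag{1.3}$$
and that $\nabla^2r$ be positive definite on $\mathcal A^*$. The last requirement forces $\mathcal A^*$ to be finite. It therefore excludes the intervals of Bayesian actions discussed after his theorem, as well as all continuous non-identifiability. We ask what can be proved without it.

Later results allow degenerate minima but control the loss more strongly. Banholzer, Fliege and Werner (2022) obtain the almost sure rate $O(m^{-1/2}(\log\log m)^{1/2})$ from a square integrable Lipschitz constant. Nguyen, Westerhout and Guo (2026) obtain it for VC classes with a square integrable envelope. Oliveira and Thompson (2023) give finite sample bounds under a square integrable Hölder constant. For a nondegenerate $d$-dimensional manifold of minimizers, Zekhnini, Escande and Iutzeler (2026) prove the rate $(p+d\log m)/m$ for regularized problems with sub-Gaussian increments. In importance sampling, a variance bound at each action implies none of these conditions.

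We keep Shao's assumption on $\nabla^2 f$ and ask that the variance of $\nabla f$ be locally bounded. Mere finiteness of the variance gives no rate at all (Theorem 6). Our main result (Theorems 1 and 4) identifies the worst-case exponent of convergence for each $C^3$ excess loss that is a positive constant outside a ball. Corollary 1 evaluates it when $\mathcal A^*$ is finite and $\phi$ is analytic nearby. We also find the sharp worst-case rates for nondegenerate manifolds (Theorems 2 and 5) and for each dimension $p$ (Theorems 3 and 6). It follows that (1.2) extends to such manifolds exactly when $d\le2$, and to all problems exactly when $p=1$.

Several ingredients have precedents. Heavy tails are known to slow nonparametric least squares (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). Packings of near-optimal sets are used in bandit problems (Kleinberg, Slivkins and Upfal, 2008), and chaining with second moments is treated by Pisier (1983). For $p=2$ we use an inequality of the type of Brezis and Gallouët (1980) and the logarithmic peaks of Moser (1971).

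Section 2 contains the conditions and four lemmas. Upper bounds are proved in Section 3 and lower bounds in Section 4. Throughout, $r$ is finite, $E$ is expectation under $H$, and statements about $a_m$ hold for every choice of minimizer. The positive constants $c$ and $C$ may depend on the problem and may change from line to line.

## 2. Preliminaries

We continue the numbering of Shao's conditions (L1)–(L3).

**Condition (L4).**

(1) $\liminf_{|a|\to\infty}\phi(a)>0$. Almost surely, the minimizers of $\rho_m$ exist and remain in a bounded set for large $m$.

(2) $L(\theta,\cdot)$ is $C^2$, and $E\sup_{|a|\le R}|\nabla^2f(\theta,a)|<\infty$ for every $R$.

(3) $\sup_{|a|\le R}E|\nabla f(\theta,a)|^2<\infty$ for every $R$.

Under (L4), $\phi$ is $C^2$. Shao's condition (L1) says that $L$ is bounded, is continuous in $a$, and tends to a constant $A$ as $|a|\to\infty$, uniformly for bounded $\theta$. We call a problem *bounded* if it satisfies (L1) with $A>r^*$ and has bounded continuous derivatives $\nabla L$ and $\nabla^2L$. Such a problem satisfies (L4)(2) for every $H$, since $Ew=1$.

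The natural replacement for positive definiteness when $\mathcal A^*$ is a continuum is the Morse–Bott condition.

**Condition (L5).** $\mathcal A^*$ is a compact $C^1$ submanifold without boundary, of dimension $d$ with $1\le d<p$, and $\nabla^2\phi$ has rank $p-d$ on $\mathcal A^*$.

Under (L5) the kernel of $\nabla^2\phi$ is the tangent space, so $\nabla^2\phi$ is uniformly positive definite on the normal spaces.

We now define the exponent. Let $\phi\ge0$ be $C^2$, with minimum $0$ and $\liminf_{|a|\to\infty}\phi>0$. Fix a closed ball $K_0$ containing $\mathcal A^*$ in its interior, and let $K$ be the concentric ball whose radius is larger by one. Put
$$S_\varepsilon=\{\phi\le\varepsilon\},\qquad U_\varepsilon=\{3\varepsilon/2\le\phi\le2\varepsilon\}.$$
We always take $\varepsilon$ so small that $S_{3\varepsilon}\subset K_0$.

For a large constant $C$ and $a\in K$, Taylor's formula gives $0\le\phi(a-\nabla\phi(a)/C)\le\phi(a)-|\nabla\phi(a)|^2/(2C)$. Hence we can fix $c_0>0$ with $c_0|\nabla\phi|\le\frac25\sqrt\phi$ on $K$.

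Let $N(\varepsilon,\delta)$ be the largest number of disjoint open balls of radius $\delta$ which have centers in $S_{2\varepsilon}$ and do not meet $S_\varepsilon$. Define
$$M(\varepsilon)=\sup_{\delta\ge c_0\sqrt\varepsilon}\frac{\delta^2N(\varepsilon,\delta)}{\varepsilon^2},\qquad 
\gamma=\limsup_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}.\tag{2.1}$$
Multiplying the loss by $c_0^2$, we take $c_0=1$ in the proofs. Then $\sqrt\phi$ is $\frac15$-Lipschitz on $K$, and so
$$\operatorname{dist}(a,S_\varepsilon)\ge\sqrt\varepsilon\quad\text{for }a\in U_\varepsilon.\tag{2.2}$$
Thus $N(\varepsilon,\sqrt\varepsilon)\ge1$. Since also $N(\varepsilon,\delta)\le C\delta^{-p}$ and only bounded $\delta$ contribute, $1\le\gamma<\infty$.

Let $\Delta(\varepsilon)=\max_{a\in S_\varepsilon}\operatorname{dist}(a,\mathcal A^*)$ and let $V(\varepsilon)$ be the volume of $\{0<\phi\le\varepsilon\}$. Set
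$$\frac1\kappa=\liminf_{\varepsilon\to0}\frac{\log\Delta(\varepsilon)}{\log\varepsilon},\qquad
\lambda=\liminf_{\varepsilon\to0}\frac{\log V(\varepsilon)}{\log\varepsilon}.$$
For analytic $\phi$, $\kappa$ is the Łojasiewicz exponent and $\lambda$ is the real log canonical threshold (see Watanabe, 2009).

**Lemma 1.** We have $\gamma\ge\max\{2-2/\kappa,\ 1+p/2-\lambda\}$. Equality holds if $\mathcal A^*$ is finite and $\phi$ is real analytic near $\mathcal A^*$.

**Proof.** Let $\gamma'>\gamma$. For small $\varepsilon$ and all $\delta\ge\sqrt\varepsilon$,
$$\delta^2N(\varepsilon,\delta)\le\varepsilon^{2-\gamma'}.$$
Hence every point of $S_{2\varepsilon}$ is within $\varepsilon^{1-\gamma'/2}$ of $S_\varepsilon$. If $\gamma'<2$, summing over dyadic levels gives $\Delta(\varepsilon)\le C\varepsilon^{1-\gamma'/2}$. Thus $\gamma'\ge2-2/\kappa$, which is trivial if $\gamma'\ge2$.

By (2.2), a maximal $2\sqrt\varepsilon$-separated subset of $U_\varepsilon$ has at most $N(\varepsilon,\sqrt\varepsilon)$ points. So $U_\varepsilon$ has volume at most $C\varepsilon^{1+p/2-\gamma'}$. If this exponent is positive, summing over the levels $(3/4)^l\varepsilon$ gives the same bound for $V(\varepsilon)$. In either case $\gamma'\ge1+p/2-\lambda$.

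For the converse, let $\mathcal C(t)$ be the number of closed balls of radius $t$ needed to cover $S_{2\varepsilon}$. Let $W_i$ be the integral of the number of components of $S_{2\varepsilon}\cap F$ over the affine subspaces $F$ of codimension $i$, with their invariant measure. Ivanov's inequality (Yomdin and Comte, 2004, Chapter 3) states that
$$\mathcal C(t)\le C_p\sum_{i=0}^pW_i\,t^{-i}.$$
By Gabrielov (1968), the fibers of a bounded semianalytic family have a bounded number of components. So the integrand is bounded, uniformly in $F$ and small $\varepsilon$. The subspaces meeting a ball of radius $t$ have measure $Ct^i$. Therefore $W_i\le C\mathcal C(t)t^i$ for all $t$.

For $i\le1$ take $t=\Delta(2\varepsilon)$, for which $\mathcal C(t)\le\#\mathcal A^*$. For $i\ge2$ take $t=\sqrt\varepsilon$. Then $\mathcal C(t)\le C\varepsilon^{-p/2}V(3\varepsilon)$, because the $\sqrt\varepsilon$-neighborhood of $S_{2\varepsilon}$ lies in $S_{3\varepsilon}$. Now $N(\varepsilon,\delta)=0$ for $\delta>\Delta(2\varepsilon)$, while for $\sqrt\varepsilon\le\delta\le\Delta(2\varepsilon)$,
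$$\delta^2N(\varepsilon,\delta)\le\delta^2\mathcal C(\delta/2)\le C\left[\Delta(2\varepsilon)^2+\varepsilon^{1-p/2}V(3\varepsilon)\right].$$
Substitution in (2.1) gives the result. □

We next consider the error $Z_m=\rho_m-r$ under (L4). Since $a_m$ minimizes $\rho_m$,
$$\phi(a_m)-\phi(b)\le Z_m(b)-Z_m(a_m)\quad\text{for all }b.\tag{2.3}$$
Let $\mathcal B$ be the separable Banach space of $C^2$ functions on $K$ modulo constants, with norm $\|g\|=\max_K(|\nabla g|+|\nabla^2g|)$. The element $X=f(\theta,\cdot)-r$ of $\mathcal B$ is integrable and has mean zero, and $Z_m$ is the average of $m$ independent copies $X_i$. The strong law of large numbers applies on $K$ and on every larger ball. With (2.3) and (L4)(1), it gives almost surely
$$\|Z_m\|\to0,\qquad\phi(a_m)\to0,\qquad\operatorname{dist}(a_m,\mathcal A^*)\to0.\tag{2.4}$$
For a finite measure $\nu$ on $K$, put $|g|_\nu^2=\int|\nabla g|^2d\nu$. By (L4)(3), $E|X|_\nu^2<\infty$.

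**Lemma 2.** Assume (L4). Let $v_n=n^{-s}$ with $0<s<1/2$, or let $v_n=(n^{-1}\log n)^{1/2}$. Let $D$ be a compact metric space and let $T:\mathcal B\to C(D)$ be linear, with $\sup_{z\in D}E[(TX)(z)^2]<\infty$. Suppose that
$$\|Tg\|_\infty\le Cv_n(\sqrt n\,|g|_\nu+\|g\|)\quad\text{for all }g\in\mathcal B,\ n\ge2.\tag{2.5}$$
Then $\|TZ_m\|_\infty=o(v_m)$ almost surely.

**Proof.** We use the following case of Einmahl and Li (2008, Theorem 5). Let $\Sigma_n$ be the partial sums of i.i.d. copies of a mean zero element $Y$ of a separable Banach space, with $Eu(Y)^2$ bounded over the dual unit ball. Suppose that $c_n/\sqrt n$ increases, $c_n/n$ eventually decreases, $c_n^2/(n\log\log n)\to\infty$, and $\sum_nP(\|Y\|\ge c_n)<\infty$. Then $E\|\Sigma_n\|=o(c_n)$ implies $\|\Sigma_n\|=o(c_n)$ almost surely.

Take $Y=TX$ and $c_n=nv_n$. The dual unit ball consists of measures of total variation at most one, so the variance condition holds. By (2.5),
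$$P(\|Y\|_\infty\ge c_n)\le P(|X|_\nu\ge c\sqrt n)+P(\|X\|\ge cn),$$
which is summable.

Given $\eta>0$, choose a mean zero function $X'$ of $X$ with finitely many values such that $X''=X-X'$ satisfies $(E|X''|_\nu^2)^{1/2}+E\|X''\|\le\eta$. The sum of $n$ copies of $TX'$ has expected norm $O(\sqrt n)=o(c_n)$. By (2.5) and orthogonality in $L^2(\nu)$, the sum of $n$ copies of $TX''$ has expected norm at most $C\eta c_n$. Hence $E\|\Sigma_n\|_\infty=o(c_n)$. □

The other two lemmas provide the examples. Call $\phi$ *admissible* if it is $C^3$, has minimum $0$, and equals a positive constant $\phi(\infty)$ outside some ball. The last requirement serves to make the examples bounded; $\gamma$ depends only on $\phi$ near $\mathcal A^*$.

An *$\varepsilon$-trap* is a finite nonempty family $\mathcal G$ of $C^2$ functions supported in $K$, each of which satisfies
$$|g|\le C_g\sqrt\phi\ \text{ for some }C_g<\infty,\qquad\min(2\phi+g)\le\min_{S_\varepsilon}g-\varepsilon.\tag{2.6}$$
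The second inequality says that adding $g$ to the objective moves the minimizer out of $S_\varepsilon$. The first prevents $g$ from interfering at much smaller levels. Put
$$h(\mathcal G)=\max_{g\in\mathcal G}(\max|g|+\|g\|),\qquad
\sigma^2(\mathcal G)=\max_a\frac1{\#\mathcal G}\sum_{g\in\mathcal G}|\nabla g(a)|^2.$$

**Lemma 3.** Let $\phi$ be admissible, let $\mathcal G_j$ be an $\varepsilon_j$-trap, and let $n_j$ be integers. Suppose that $\varepsilon_j\to0$, $n_j\varepsilon_j\to\infty$ and $h(\mathcal G_j)\to0$. Then there is a bounded problem with excess loss $\phi$, satisfying (L4)(1)–(2), in which almost surely
$$\phi(a_{n_j})>\varepsilon_j\quad\text{for infinitely many }j.$$
It can be chosen to have the following further properties.

(a) If $n_j\sigma^2(\mathcal G_j)\to0$, then (L4)(3) holds.

(b) If functions from different traps have disjoint supports, then $E|\nabla f(\theta,a)|^2<\infty$ for every $a$, and (1.3) holds.

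**Proof.** Put $n_0=1$. Passing to a subsequence, we may assume that
$$n_j\ge2^{j+1}n_{j-1},\qquad h(\mathcal G_j)\le2^{-j-1},\qquad
\sum_{i<j}\sum_{g\in\mathcal G_i}n_iC_g\le2^{-j}\sqrt{n_j\varepsilon_j}.\tag{2.7}$$
In case (a) we also arrange that $n_j\sigma^2(\mathcal G_j)\le2^{-j}$.

The parameter space is countable and may be identified with the nonnegative integers. It consists of a point $0$ and the triples $(j,g,s)$ with $j\ge1$, $g\in\mathcal G_j$ and $s=\pm1$. We call $j$ the level. Under $P_x$, level $j$ has mass $2^{-j-1}$; under $H$, it has mass $1/n_j$. Both distributions are uniform within each level. The point $0$ receives the remaining masses, $1/2$ and $H_0\ge1/2$. With $A=1+2\phi(\infty)$, let
$$L(0,a)=1+2\phi(a),\qquad L((j,g,s),a)=A+2^{j+1}s\,g(a).$$
Then $L\ge0$ and $r=\phi+(1+A)/2$, and the problem is bounded.

Up to terms free of $a$, we have $f(0,\cdot)=\phi/H_0$ and $f((j,g,s),\cdot)=sn_jg$. Dropping those terms,
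$$\rho_m=\tau_m\phi+\frac1m\sum_j\sum_{g\in\mathcal G_j}n_jY_{jg}(m)\,g.\tag{2.8}$$
Here $\tau_m\to1$ almost surely, and $Y_{jg}(m)$ is the sum of the signs of the draws $(j,g,\pm1)$ up to time $m$. The right side vanishes on $\mathcal A^*$ and is positive outside $K$ once $\tau_m>0$. This proves (L4)(1).

Next,
$$E|\nabla f(\theta,a)|^2=\frac{|\nabla\phi(a)|^2}{H_0}+\sum_j\frac{n_j}{\#\mathcal G_j}\sum_{g\in\mathcal G_j}|\nabla g(a)|^2,$$
which proves (a) and the first assertion of (b). In case (b), each sum in (1.3) is a finite linear combination of the countably many random walks $Y_{jg}$. So (1.3) follows from the law of the iterated logarithm.

Now take $m=n_j$. The probability that a level above $j$ occurs by time $n_j$ is at most $2^{-j}$. Almost surely, therefore, for large $j$ no level above $j$ occurs by time $n_j$, and level $j$ does not occur by time $n_{j-1}$.

Since $E|Y_{ig}(m)|\le\sqrt m$, (2.6) and (2.7) bound the absolute contribution of the levels below $j$ to (2.8) by $\zeta_j\sqrt{\varepsilon_j\phi}$, where $E\zeta_j\le2^{-j}$. This is at most $\zeta_j(\varepsilon_j+\phi)$, and $\zeta_j\to0$ almost surely.

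Consider the event that exactly one of the draws $n_{j-1}+1,\ldots,n_j$ has level $j$, and that its sign is $+1$. These events are independent and their probabilities tend to $1/(2e)$, so infinitely many occur. For each sufficiently large such $j$ there is a $g\in\mathcal G_j$ with
$$g-\varepsilon_j/3\le\rho_{n_j}\le2\phi+g+\varepsilon_j/3.$$
By (2.6), no minimizer of $\rho_{n_j}$ lies in $S_{\varepsilon_j}$. □

Fix a $C^\infty$ function $\psi$ with $0\le\psi\le1$, supported in the open unit ball and equal to $1$ for $|a|\le1/2$.

**Lemma 4.** Let $\phi$ be admissible, with $c_0=1$. Let $\sqrt\varepsilon\le t\le1$, and let $b_1,\ldots,b_N\in S_{2\varepsilon}$ be $2t$-separated.

(a) If $\operatorname{dist}(b_k,S_{\varepsilon/2})\ge t$ for all $k$, there is an $\varepsilon/2$-trap with $h\le C\varepsilon/t^2$ and $\sigma^2\le C\varepsilon^2/(t^2N)$.

(b) If $\Lambda\ge1$ and $|\nabla\phi(b_k)|\ge\sqrt\varepsilon/\Lambda$ for all $k$, there is an $\varepsilon/(6\Lambda)^2$-trap with $h\le C\Lambda\sqrt\varepsilon/t$ and $\sigma^2\le C\Lambda^2\varepsilon/N$.

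The constant $C$ depends only on $\phi$, $K$ and $\psi$.

**Proof.** The functions $\psi_k(a)=\psi((a-b_k)/t)$ have disjoint supports in $K$.

For (a), take $g_k=-5\varepsilon\psi_k$. It vanishes on $S_{\varepsilon/2}$, and $2\phi+g_k\le-\varepsilon$ at $b_k$. The bounds on $h$ and $\sigma^2$ follow by differentiation.

For (b), let $u_k=\nabla\phi(b_k)/|\nabla\phi(b_k)|$ and $\beta=6\Lambda\sqrt\varepsilon$, and take
$$g_k=-\beta\,(u_k\cdot\nabla\phi)\,\psi_k.$$
Then $|g_k|\le\beta\sqrt\phi$, so $g_k\ge-\varepsilon$ on $S_{\varepsilon/(6\Lambda)^2}$. At $b_k$ we have $2\phi+g_k\le-2\varepsilon$. Thus (2.6) holds.

On the support of $\psi_k$, $|\nabla\phi|\le\sqrt\phi\le2t$, and the second and third derivatives of $\phi$ are bounded. Hence $|g_k|\le2\beta t$, $|\nabla g_k|\le C\beta$ and $|\nabla^2g_k|\le C\beta/t$. These give the stated bounds. □

## 3. Convergence rates of Monte Carlo approximations

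The proof of the first theorem shows that, up to a logarithmic factor, $M(\varepsilon)$ draws suffice to keep $a_m$ out of $U_\varepsilon$ for good.

**Theorem 1.** Assume (L4). Then almost surely $\phi(a_m)=O(m^{-s})$ for every $s<1/\gamma$.

**Proof.** Fix a small $\varepsilon$ and put $\ell=\log(1/\varepsilon)$. For $i\ge0$ let
$$\delta_i=2^i\sqrt\varepsilon,\qquad F_i=\{a\in S_{2\varepsilon}:\operatorname{dist}(a,S_\varepsilon)\ge\delta_i\}.$$
At most $C\ell$ of these sets are nonempty. Let $\mathcal N_i$ be a maximal $2\delta_i$-separated subset of $F_i$. It has at most $N(\varepsilon,\delta_i)$ points.

Link each $z\in\mathcal N_i$ to all points of $\mathcal N_{i+1}$ within distance $6\delta_i$. If $\operatorname{dist}(z,S_\varepsilon)\le4\delta_i$, link it also to one nearest point of $S_\varepsilon$. The set $\mathcal L_i$ of these links has at most $CN(\varepsilon,\delta_i)$ members. Define the seminorm
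$$Q(g)=2\sqrt\varepsilon\max_{z\in\mathcal N_0}|\nabla g(z)|+\sum_i\max_{(z,z')\in\mathcal L_i}|g(z)-g(z')|,$$
an empty maximum being zero. By (L4)(3), for $z,z'\in K$,
$$E|\nabla Z_n(z)|^2\le C/n,\qquad E|Z_n(z)-Z_n(z')|^2\le C|z-z'|^2/n.$$
Bounding each maximum of squares by their sum, we obtain
$$[EQ(Z_n)^2]^{1/2}\le Cn^{-1/2}\sum_i\delta_iN(\varepsilon,\delta_i)^{1/2}\le C\ell\varepsilon\,[M(\varepsilon)/n]^{1/2}.\tag{3.1}$$

Suppose that $a_m\in U_\varepsilon$ and $\|Z_m\|\le1/8$. By (2.2), $a_m\in F_0$. Let $I$ be the largest index with $a_m\in F_I$. For $i\le I$ choose $z_i\in\mathcal N_i$ within $2\delta_i$ of $a_m$. Consecutive points $z_i$ are linked, and $z_I$ is linked to some $b\in S_\varepsilon$. By (2.3) and Taylor's formula at $z_0$,
$$\varepsilon/2\le Z_m(b)-Z_m(a_m)\le Q(Z_m)+2\varepsilon\|Z_m\|.$$
Hence $Q(Z_m)\ge\varepsilon/4$.

Sample means form a reverse martingale, so $Q(Z_m)^2$ is a reverse submartingale. With $n=\lceil\ell^4M(\varepsilon)\rceil$, Doob's inequality and (3.1) give
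$$P\Big(\sup_{m\ge n}Q(Z_m)\ge\varepsilon/4\Big)\le C\ell^{-2}.$$
This is summable over the powers $\varepsilon$ of $3/4$, and the corresponding sets $U_\varepsilon$ cover all small positive values of $\phi$. By the Borel–Cantelli lemma and (2.4), almost surely for large $m$, either $\phi(a_m)=0$ or $a_m\in U_\varepsilon$ for a small $\varepsilon$ with $m\le\ell^4M(\varepsilon)$. The result follows from (2.1). □

In the next two situations there is no loss in the rate.

**Theorem 2.** Assume (L4) and (L5). Then almost surely $\phi(a_m)=o(m^{-2/(d+2)})$.

**Proof.** Let $b$ be a point of $\mathcal A^*$ nearest to $a_m$, and put $t=|a_m-b|$. The vector $a_m-b$ is normal to $\mathcal A^*$, so $\phi(a_m)\ge ct^2$ for large $m$. By (2.3), $\phi(a_m)\le t|\nabla Z_m(b)|+t^2\|Z_m\|$. With (2.4), this gives eventually
$$\phi(a_m)\le C\max_{\mathcal A^*}|\nabla Z_m|^2.\tag{3.2}$$

Let $\nu$ be surface measure on $\mathcal A^*$. A ball of radius $\delta\le1$ centered on $\mathcal A^*$ has measure at least $c\delta^d$. Averaging over such a ball gives
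$$\max_{\mathcal A^*}|\nabla g|\le C\delta^{-d/2}|g|_\nu+\delta\|g\|.$$
With $\delta=v_n=n^{-1/(d+2)}$, this is (2.5) for $Tg(b,u)=u\cdot\nabla g(b)$, where $b\in\mathcal A^*$ and $|u|=1$. Lemma 2 and (3.2) complete the proof. □

Define
$$v_{p,m}=\begin{cases}m^{-1/2},&p=1,\\ m^{-1/2}(\log m)^{1/2},&p=2,\\ m^{-2/(p+2)},&p\ge3.\end{cases}$$

**Theorem 3.** Assume (L4). Then almost surely $\phi(a_m)=o(v_{p,m})$.

**Proof.** Let $\nu$ be Lebesgue measure on $K$.

*Case 1.* $p\ge2$. For $a\in K_0$ and $t\le1$, let $\bar g(a,t)$ be the average of $g$ over the ball of radius $t$ about $a$. Taylor's formula gives $|g(a)-\bar g(a,\delta)|\le\delta^2\|g\|$. The derivatives of $\bar g$ in $a$ and in $t$ are bounded by the average of $|\nabla g|$ over the ball. Hence $|\bar g(a,1)-\bar g(b,1)|\le C|g|_\nu$ for $a,b\in K_0$, and
$$|\bar g(a,\delta)-\bar g(a,1)|\le C\int_{|y-a|\le1}|\nabla g(y)|\max(\delta,|y-a|)^{1-p}\,dy.$$
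By the Cauchy–Schwarz inequality, the right side is at most $C|g|_\nu(\log(2/\delta))^{1/2}$ if $p=2$, and at most $C|g|_\nu\delta^{1-p/2}$ if $p\ge3$.

Taking $\delta=n^{-1/(p+2)}$ proves (2.5) with $v_n=v_{p,n}$ and $Tg(a,b)=g(a)-g(b)$ on $K_0\times K_0$. Apply Lemma 2 and (2.3).

*Case 2.* $p=1$. Let $X_{ik}=X_iI(|X_i|_\nu\le2^k)$ and
$$\xi_k=4E|X|_\nu^2+2^{-k}\max_{m\le4^{k+1}}\Big|\sum_{i\le m}(X_{ik}-EX_{ik})\Big|_\nu.$$
Doob's inequality and expansion of the fourth power of the Hilbert norm give $\sup_kE\xi_k^4<\infty$. Also $\sum_k4^kP(|X|_\nu>2^k)<\infty$ and $|EX_{ik}|_\nu\le2^{-k}E|X|^2_\nu$. So almost surely, for large $k$,
$$|Z_m|_\nu\le2^{-k}\xi_k\quad\text{whenever }4^k\le m\le4^{k+1}.\tag{3.3}$$

For large $l$, let $y_l$ be a point of $S_{2^{1-l}}$ farthest from $S_{2^{-l-1}}$, and let $t_l$ be that distance. If $l'\ge l+2$, then $|y_l-y_{l'}|\ge t_l$. Hence at most $C/t$ indices have $t_l\ge t$, and $\sum_lt_l^2<\infty$.

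Suppose that $2^{-l}<\phi(a_m)\le2^{1-l}$, with $m$ as in (3.3). By (2.3) and the Cauchy–Schwarz inequality, $2^{-l-1}\le t_l^{1/2}2^{-k}\xi_k$. That is,
$$t_l^2\,16^{l-k}\xi_k^4\ge1/16.$$
For each integer $q$, the sum of the left side over the pairs with $l\le k+q$ has finite expectation. Almost surely, only finitely many such pairs satisfy the inequality. With (2.4), this gives $\limsup m^{1/2}\phi(a_m)\le2^{1-q}$, and $q$ is arbitrary. □

## 4. Lower bounds

We first show that the exponent in Theorem 1 is attained for every admissible excess loss. We use the convention $\log0=-\infty$.

**Theorem 4.** Let $\phi$ be admissible. There is a bounded problem with excess loss $\phi$, satisfying (L4), in which almost surely
$$\limsup_{m\to\infty}\frac{\log\phi(a_m)}{\log m}=-\frac1\gamma.$$

**Proof.** By Theorem 1, only the lower bound is needed.

*Case 1.* $\gamma>1$. Along some sequence $\varepsilon\to0$ there are $\delta\ge\sqrt\varepsilon$ and $N=N(\varepsilon,\delta)$ with
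$$M':=\delta^2N/\varepsilon^2=\varepsilon^{-\gamma+o(1)}.$$
Note that $\delta\le\Delta(2\varepsilon)\to0$. Take the $N$ centers in the definition of $N(\varepsilon,\delta)$. Put $\ell=\log(1/\varepsilon)$ and $t_0=\max(\delta,\ell\sqrt\varepsilon)$, so that $t_0\le\ell\delta$.

Suppose first that at least half of the centers are at distance at least $t_0$ from $S_{\varepsilon/2}$. By comparison of volumes, they contain a $2t_0$-separated set of at least $cN\ell^{-p}$ points. Lemma 4(a) gives an $\varepsilon/2$-trap with
$$h\le C\ell^{-2},\qquad\sigma^2\le C\ell^p/M'.$$

Otherwise at least half of the centers are closer than $t_0$ to $S_{\varepsilon/2}$. Their distance from this set is at least $\delta$, so $\delta<t_0=\ell\sqrt\varepsilon$. For each of them, follow a shortest segment from $S_{\varepsilon/2}$ toward the center until $\phi$ first equals $\varepsilon$. By the mean value theorem, this part of the segment contains a point with
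$$\phi\le\varepsilon,\qquad|\nabla\phi|\ge\sqrt\varepsilon/(2\ell).$$
Each new point is within $\ell\sqrt\varepsilon$ of its center, and the centers are $2\sqrt\varepsilon$-separated. So at least $cN\ell^{-2p}$ of the new points are $2\ell^2\sqrt\varepsilon$-separated. Lemma 4(b), with $t=\ell^2\sqrt\varepsilon$ and $\Lambda=2\ell$, gives an $\varepsilon/(12\ell)^2$-trap with
$$h\le C/\ell,\qquad\sigma^2\le C\ell^{2p+2}\varepsilon/N\le C\ell^{2p+4}/M'.$$

In both situations we have an $\varepsilon'$-trap with $\varepsilon'=\varepsilon^{1+o(1)}$ and $h\to0$. Let $n=\lfloor M'\ell^{-2p-5}\rfloor=\varepsilon^{-\gamma+o(1)}$. Then $n\sigma^2\to0$, and $n\varepsilon'\to\infty$ because $\gamma>1$. Since $\varepsilon'=n^{-1/\gamma+o(1)}$, Lemma 3 gives the result.

*Case 2.* $\gamma=1$. If $\nabla^2\phi$ vanished on $\mathcal A^*$, we would have $\phi\le C\operatorname{dist}(\cdot,\mathcal A^*)^3$. Then $\kappa\ge3$, contrary to Lemma 1. So $\mu=u\cdot\nabla^2\phi(a^*)u>0$ for some $a^*\in\mathcal A^*$ and some unit vector $u$.

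Put $g(a)=\psi(a-a^*)\,u\cdot\nabla\phi(a)$. Let $P_x=H$ be uniform on $\{-1,1\}$ and let $L=\max|g|+\phi+\theta g$. This is a bounded problem satisfying (L4). Up to a constant, $\rho_m=\phi+\bar\theta_mg$, where $\bar\theta_m$ is the sample mean.

The value of this function at $a^*-\bar\theta_mu$ is $-(\mu/2+o(1))\bar\theta_m^2$. Everywhere it is at least $-|\bar\theta_m|\sqrt\phi$. Hence $\phi(a_m)\ge\mu^2\bar\theta_m^2/9$ for large $m$. Almost surely $m\bar\theta_m^2\ge1$ infinitely often, and the result follows. □

Lemma 1 and Theorems 1 and 4 give an explicit formula.

**Corollary 1.** Let $\phi$ be admissible, with finitely many zeros, and real analytic near them. The supremum of the numbers $s$ such that $\phi(a_m)=O(m^{-s})$ almost surely, in every problem satisfying (L4) with excess loss $\phi$, is
$$\min\left\{\frac{\kappa}{2\kappa-2},\ \frac1{1+p/2-\lambda}\right\}.$$

**Remark.** Suppose that $0$ is the only Bayesian action and that $\phi(a)=|a|^4$ near $0$. With a square integrable Lipschitz constant for $f$, classical theory gives $\phi(a_m)=O_P(m^{-2/3})$ in every dimension (van der Vaart, 1998, Theorem 5.52). Here $\kappa=4$ and $\lambda=p/4$, so the exponent in Corollary 1 is $\min\{2/3,\,4/(p+4)\}$. It falls below $2/3$ when $p\ge3$ and below $1/2$ when $p\ge5$.

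We now show that the factor $o(1)$ in Theorems 2 and 3 cannot be replaced by any specified sequence. Let $\eta_m>0$ be an arbitrary sequence tending to zero.

**Theorem 5.** Let $\phi$ be admissible and satisfy (L5). There is a bounded problem with excess loss $\phi$, satisfying (L4) and (1.3), in which almost surely
$$\limsup_{m\to\infty}\frac{\phi(a_m)}{\eta_m\,m^{-2/(d+2)}}=\infty.$$

**Proof.** Choose disjoint open balls $B_1,B_2,\ldots$ centered on $\mathcal A^*$. There are constants $c_j\in(0,1]$ such that, for all sufficiently small $t$ depending on $j$, $\mathcal A^*$ contains at least $c_jt^{-d}$ points which are $4t$-separated and whose $2t$-neighborhoods lie in $B_j$.

For large $n$, take $t=n^{-1/(d+2)}$ and $\varepsilon=c_jj^{-2}t^2$. Move each point a distance $\sqrt\varepsilon$ in a normal direction. The new points are $2t$-separated and lie in $S_{2\varepsilon}$. By (L5), $|\nabla\phi|\ge\sqrt\varepsilon/\Lambda$ at each of them, with $\Lambda\ge1$ independent of $j$.

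Lemma 4(b) gives an $\varepsilon_j$-trap supported in $B_j$, where $\varepsilon_j=\varepsilon/(6\Lambda)^2$, with
$$h\le C/j,\qquad n\sigma^2\le Cn\varepsilon t^d/c_j=C/j^2.$$
Choose $n=n_j$ so large that $n_j\varepsilon_j\ge j$ and $c_j/(6\Lambda j)^2\ge j\eta_{n_j}$. Then $\varepsilon_j\ge j\eta_{n_j}n_j^{-2/(d+2)}$, and Lemma 3 applies with both (a) and (b). □

**Theorem 6.** For every $p$ there is an admissible $C^\infty$ function $\phi$ with a single zero for which both of the following hold.

(a) Some bounded problem with excess loss $\phi$ satisfies (L4) and (1.3), and almost surely $\limsup\phi(a_m)/(\eta_mv_{p,m})=\infty$.

(b) Some bounded problem with excess loss $\phi$ satisfies (L4)(1)–(2) and (1.3), has $E|\nabla f(\theta,a)|^2<\infty$ for every $a$, and almost surely $\limsup\phi(a_m)/\eta_m=\infty$.

**Proof.** Write $v_n=v_{p,n}$. For large $n$ we first construct a finite family $\mathcal F_n$ of smooth functions supported in the open unit ball such that
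$$\min g\le-v_n\ \ (g\in\mathcal F_n),\qquad h(\mathcal F_n)\le C,\qquad n\sigma^2(\mathcal F_n)\le C.\tag{4.1}$$

For $p=1$, take the single function $-v_n\psi$.

For $p\ge3$, let $\delta=n^{-1/(p+2)}$. Take the functions $-\delta^2\psi((a-b)/\delta)$, where $b$ runs over the centers of at least $c\delta^{-p}$ disjoint balls of radius $\delta$ in the unit ball. Then $\sigma^2\le C\delta^{p+2}=C/n$.

For $p=2$, let $J=\lfloor\frac14\log_2n\rfloor$ and take
$$g_b(a)=-\frac{v_n}J\sum_{l=1}^J\psi(2^l(a-b)),\qquad b\in2^{-J}\mathbf Z^2,\quad|b|\le1/2.$$
Then $g_b(b)=-v_n$ and $h\le Cv_n4^J/J\le C$. The gradients of the $J$ terms are nonzero on disjoint annuli. For fixed $a$, the $l$th term is nonzero for at most a fraction $C4^{-l}$ of the points $b$. Hence $\sigma^2\le C(v_n/J)^2J\le C/n$, and (4.1) holds.

Let $t_j=3^{-j}/2$ and $\varepsilon_j=t_j^3v_{n_j}/5$. Choose the $n_j$ to increase so fast that $\varepsilon_j$ decreases strictly and
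$$\varepsilon_j\le3^{-j^2},\qquad n_j\varepsilon_j\ge j,\qquad t_j^3/5\ge j\eta_{n_j}.$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2/3]$ and to $1$ on $[1,\infty)$. Define
$$\phi(a)=\sum_{j\ge1}2(\varepsilon_j-\varepsilon_{j+1})\,\chi(3^j|a|).$$
The series converges uniformly with all its derivatives. The function $\phi$ is admissible, vanishes only at $0$, and equals $2\varepsilon_j$ on the annulus $3^{-j}\le|a|\le2\cdot3^{-j}$. This annulus contains a ball of radius $t_j$, with center $z_j$ say.

Let $\mathcal G_j$ consist of the functions $t_j^3g((a-z_j)/t_j)$ with $g\in\mathcal F_{n_j}$. Each vanishes on $S_{\varepsilon_j}$ and takes a value at most $-5\varepsilon_j$ on the annulus. So $\mathcal G_j$ is an $\varepsilon_j$-trap. By (4.1), $h(\mathcal G_j)\le Ct_j$ and $n_j\sigma^2(\mathcal G_j)\le Ct_j^4$. Different traps have disjoint supports, and $\varepsilon_j\ge j\eta_{n_j}v_{n_j}$. Lemma 3 now proves (a).

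For (b), keep $\phi$ and the traps, and replace $n_j$ by a larger integer $n_j'$ with $\varepsilon_j\ge j\eta_{n_j'}$. Then apply Lemma 3 with its part (b) only. □

The final corollary, which follows from Theorems 2, 3, 5 and 6, settles how far Shao's rate extends.

**Corollary 2.** The rate (1.2) holds for all problems satisfying (L4) in dimension $p$ if and only if $p=1$. Given $1\le d<p$, it holds for all problems satisfying (L4) and (L5) if and only if $d\le2$. Both statements remain true if only bounded problems satisfying (1.3) are considered.

**Remark.** The losses in these examples have bounded gradients. Under sampling from the posterior itself, the result of Banholzer, Fliege and Werner (2022) therefore gives $\phi(a_m)=O(m^{-1/2}(\log\log m)^{1/2})$. Every slower rate above is caused by the choice of $H$, and under (L4) it occurs although the estimated gradient has variance $O(1/m)$ locally uniformly in the action.

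## References

Banholzer, D., Fliege, J. and Werner, R. (2022). On rates of convergence for sample average approximations in the almost sure sense and in mean. *Math. Program.* **191**, 307-345.

Brezis, H. and Gallouët, T. (1980). Nonlinear Schrödinger evolution equations. *Nonlinear Anal.* **4**, 677-681.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360**, 6677-6693. Theorem numbers refer to arXiv:math/0608687.

Gabrielov, A. M. (1968). Projections of semi-analytic sets. *Funct. Anal. Appl.* **2**, 282-291.

Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47**, 2286-2319.

Kleinberg, R., Slivkins, A. and Upfal, E. (2008). Multi-armed bandits in metric spaces. *Proc. 40th ACM Symposium on Theory of Computing*, 681-690.

Kloek, T. and van Dijk, H. K. (1978). Bayesian estimates of equation system parameters: an application of integration by Monte Carlo. *Econometrica* **46**, 1-19.

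Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50**, 277-302.

Moser, J. (1971). A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* **20**, 1077-1092.

Nguyen, H. D., Westerhout, J. and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Oliveira, R. I. and Thompson, P. (2023). Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints. *Math. Program.* **199**, 1-48.

Pisier, G. (1983). Some applications of the metric entropy condition to harmonic analysis. *Lecture Notes in Math.* **995**, 123-154.

Shao, J. (1988). Monte Carlo approximations in Bayesian decision theory, Part III: limiting behavior of Monte Carlo approximations. Technical Report 88-65C, Department of Statistics, Purdue University.

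van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. **1834**, Springer, Berlin.

Zekhnini, I., Escande, P. and Iutzeler, F. (2026). Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755.
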